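\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Stackelberg Stochastic Linear-Quadratic Games with a Fully Actuated,
Drift-Only Follower: The Osgood Threshold for Linear Closed-Loop Equilibria}
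\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Stackelberg stochastic linear-quadratic (LQ) games, under the standard positivity
assumptions, in which the follower acts on the drift only and in every direction of the state.
L\"u, Ma and Wang \cite{LMW} proved that the leader has a linear closed-loop equilibrium strategy
on every horizon if the follower's input matrix and control weight are continuously differentiable
in time. We ask whether the existence of an equilibrium really depends on such regularity.
It does, and we find the exact threshold.

The equilibrium Riccati equation (ERE) is globally solvable if these two coefficients have bounded
variation, or a modulus of continuity $\omega$ satisfying Osgood's condition
$\int_0^1dr/\omega(r)=\infty$. The other coefficients need only be bounded and measurable.
For every concave modulus that violates Osgood's condition, and so for every H\"older exponent
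below one, we construct an explicit game with no linear closed-loop equilibrium. Its only
nonsmooth datum is the follower's control weight, which has modulus $\omega$. Such games exist in
dimension two, and in dimension three with uncontrolled diffusion. Both dimensions are minimal in
this class of games.

We also determine which moduli guarantee a bound on the leader's cost that is independent of the
follower's state weights. For a leader committed to a fixed gain, the condition is
$\int_0^1\omega(r)^2dr/r<\infty$. For a leader in equilibrium, it is this condition together with
Osgood's.
\end{abstract}

\section{Introduction}

This paper concerns the existence of time-consistent equilibria in a Stackelberg stochastic
linear-quadratic (LQ) game. We first fix the notation. The noise is a one-dimensional Brownian
motion $W$ with augmented filtration $\{\mathcal F_t\}$, and
$\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. We write $\mathbb S^n_+$ for the cone of symmetric
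positive semidefinite $n\times n$ matrices, $|\cdot|$ for the Euclidean and operator norms, and
$e_1,e_2,\dots$ for the coordinate vectors. The constant $\cC$ may change from line to line.

From an initial pair $(t,\xi)\in[0,T)\times L^2_{\mathcal F_t}(\Omega;\R^n)$, the leader's control
$u\in\R^{m_1}$ and the follower's control $v\in\R^{m_2}$ drive the state by
\begin{equation}\label{state}
dX=(AX+B_1u+B_2v)\,ds+(CX+D_1u)\,dW(s)\quad\text{in }[t,T],\qquad X(t)=\xi .
\end{equation}
The leader (she) and the follower (he) pay, respectively,
\begin{equation}\label{cost}
\begin{aligned}
\cJ_1(t,\xi;u,v)&=\frac12\,\mathbb E_t\Big[\int_t^T\big(\langle Q_1X,X\rangle+\langle R_1u,u\rangle\big)ds
+\langle G_1X(T),X(T)\rangle\Big],\\
\cJ_2(t,\xi;u,v)&=\frac12\,\mathbb E_t\Big[\int_t^T\big(\langle Q_2X,X\rangle+\langle R_2v,v\rangle\big)ds
+\langle G_2X(T),X(T)\rangle\Big].
\end{aligned}
\end{equation}
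All coefficients are deterministic, bounded and measurable. The state weights are nonnegative and
the control weights are uniformly positive. The follower does not enter the diffusion, and he is
\emph{fully actuated}, meaning that
\begin{equation}\label{S}
S:=B_2R_2^{-1}B_2^\top
\end{equation}
is uniformly positive definite. These hypotheses are in force throughout. We call
$\Sigma:=S/\Tr S$ the \emph{shape} of $S$. It records the follower's relative costs of moving the
state in different directions.

\subsection{The question of time regularity}

In the formulation of L\"u, Ma and Wang \cite{LMW}, the leader announces a linear feedback
$u=\Theta X$ and the follower solves the resulting LQ problem on the whole remaining horizon. The
leader's problem is time-inconsistent. A gain $\Theta$ is a \emph{closed-loop equilibrium strategy}
if no short deviation benefits her to first order. Such gains correspond to the solutions
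$(P_1,P_2)$ of a coupled system, the \emph{equilibrium Riccati equation} (ERE).

The multidimensional existence theorem of \cite{LMW} (Theorems 4.1 and 4.2, Case (iii)) treats the
games described above, with one further hypothesis: $B_2$ and $R_2$ are of class $C^1$. This
hypothesis looks like a by-product of the proof. No regularity is asked of the other coefficients,
and none is needed in standard LQ control \cite{YZ}. For the ERE of a single time-inconsistent
controller, Ma and Wang \cite{MW} removed a differentiability hypothesis on the weights by
approximation. We therefore ask:
\begin{quote}
\emph{Can the leader lose her equilibrium merely because the follower's control weight is rough in
time? If so, how rough must it be?}
\end{quote}
The proof in \cite{LMW} raises a second question. It bounds the leader's cost without using $Q_2$
or $G_2$, so no choice of these weights can make the follower arbitrarily harmful to her. We ask
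how much regularity this protection requires.

\subsection{Main results and approach}

Let $\omega$ be a concave modulus of continuity. The answers involve two conditions:
\begin{equation}\label{O}
\int_0^1\frac{dr}{\omega(r)}=\infty\qquad\text{(Osgood)},\tag{O}
\end{equation}
\begin{equation}\label{D}
\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty\qquad\text{(square-Dini)}.\tag{D}
\end{equation}
The log-Lipschitz modulus, equal to $r\log(1/r)$ near $0$, satisfies both. The H\"older moduli
$r^a$ with $0<a<1$ satisfy \eqref{D} but not \eqref{O}. We proceed in four steps.

\smallskip
\textbf{Step 1.} If $\Sigma$ has an Osgood modulus, possibly with respect to a monotone clock with
jumps, then the ERE is uniquely solvable on every horizon (Theorem \ref{th-exist}). This contains
Case (iii) of \cite{LMW}. It also covers coefficients of bounded variation and log-Lipschitz
coefficients, which may be nowhere differentiable.

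\smallskip
\textbf{Step 2.} If $n=2$ and $D_1=0$, no regularity is needed (Theorem \ref{th-plane}). For $n=1$
this is already known, for any $D_1$, from \cite{LMW}.

\smallskip
\textbf{Step 3.} For every modulus violating \eqref{O}, we construct games in which $R_2$ has that
modulus, all other coefficients are $C^\infty$, and every eigenvalue of $P_1$ tends to infinity in
finite time (Theorem \ref{th-blow}). One game has $n=3$ and $D_1=0$, and the other has $n=2$. Thus
\eqref{O} is the exact threshold, and by Step 2 the dimensions cannot be lowered.

\smallskip
\textbf{Step 4.} A modulus of $\Sigma$ guarantees that the cost of a fixed gain is bounded
uniformly in $(Q_2,G_2)$ if and only if it satisfies \eqref{D} (Theorem \ref{th-fixed}). For the
equilibrium cost, the criterion is \eqref{D} together with \eqref{O} (Theorem \ref{th-unif}). So
with H\"older coefficients a leader who does nothing is protected against all followers, while a
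time-consistent leader need not be.

\smallskip
There are two main difficulties. First, in the blow-up examples a perturbation of $S=I$ that tends
to zero must generate infinite growth. This needs an unbounded follower gain, although that gain
damps itself quadratically and $Q_2=0$. We sustain it through the leader's own feedback, which is
in turn sustained by the multiplicative noise. Second, in Step 4 there is no bound on $P_2$ at all.
We handle this by placing $P_2$ inside the metric in which $P_1$ is measured.

Section \ref{sec-pre} recalls the ERE. Section \ref{sec-wp} states the results on existence and
blow-up, and Section \ref{sec-unif} states the uniform estimates. The theorems are proved in
Section \ref{sec-proof}.

\subsection{Literature review on coupled Riccati equations and rough coefficients}

The ERE agrees with the Riccati system of the feedback Stackelberg solution \cite{BO,HS}; see
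\cite{LMW}. When $D_1=0$ it is also the system for closed-loop Nash equilibria \cite{SY}. For
deterministic Nash games, Papavassilopoulos and Cruz \cite{PC} and Freiling, Jank and Abou-Kandil
\cite{FJA} gave sufficient conditions for solvability. Huang and Shi \cite{HS} treated the
stochastic Stackelberg system on short horizons with uncontrolled diffusion. The closest result to
ours is \cite[Theorem 4.2]{LMW}. Our sufficient conditions on $\Sigma$ build on the key observation
of its proof, that the flow of $\dot x=-SP_2x$ is nonexpansive in the metric $S^{-1}$ when $S$ is
frozen. Bounds on optimal trajectories that are uniform in the weights were studied, for
time-invariant cheap control, by Francis and Glover \cite{FG}.

Thresholds of the kind found here are familiar for partial differential equations. We borrow from
Colombini, De Giorgi and Spagnolo \cite{CDS} the device of an approximate energy, in which a rough
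coefficient is regularized at an adapted scale. Del Santo and Prizzi \cite{DP} identified \eqref{O}
as the sharp time regularity for backward parabolic uniqueness. Their counterexample follows Pli\'s
\cite{Plis} in prescribing the solution and reading off the coefficients, and so do ours. Condition
\eqref{D} appears in the work of Maz'ya and McOwen \cite{MM} on differentiability for elliptic
equations. We know of no earlier result in which the modulus of continuity of a weight decides the
solvability of the Riccati system of an LQ game with standard weights.

\section{Preliminary}\label{sec-pre}

\subsection{The leader's problem and the ERE}

\begin{assumption}\label{H}
The functions $A,B_1,B_2,C,D_1,Q_i,R_i$ are bounded and measurable on $[0,T]$, the weights are
symmetric, and for some $\delta,\nu>0$,
\[
Q_i\ge0,\qquad G_i\ge0,\qquad R_i\ge\delta I\quad(i=1,2),\qquad S\ge\nu I .
\]
\end{assumption}

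We fix $\mu>0$ such that $\mu I\le\Sigma\le I$. For a gain $\Theta\in L^\infty(0,T;\R^{m_1\times n})$,
put $A_\Theta=A+B_1\Theta$ and $C_\Theta=C+D_1\Theta$, and consider
\begin{align}
-\dot P_2&=A_\Theta^\top P_2+P_2A_\Theta+C_\Theta^\top P_2C_\Theta+Q_2-P_2SP_2,\label{P2}\\
-\dot P_1&=(A_\Theta-SP_2)^\top P_1+P_1(A_\Theta-SP_2)+C_\Theta^\top P_1C_\Theta+Q_1+\Theta^\top R_1\Theta,\label{P1}
\end{align}
with $P_i(T)=G_i$. By standard LQ theory \cite[Chapter 6]{YZ}, these equations have a unique
solution $(P_1^\Theta,P_2^\Theta)$ on $[0,T]$, with values in $\mathbb S^n_+\times\mathbb S^n_+$.
The follower's unique best response to $u=\Theta X$ is $v=-R_2^{-1}B_2^\top P_2^\Theta X$, and the
resulting costs are $\cJ_i=\frac12\langle P_i^\Theta(t)\xi,\xi\rangle$. Definition 3.1 of
\cite{LMW} can therefore be stated as follows.

\begin{definition}\label{def-eq}
A gain $\Theta\in L^\infty(0,T;\R^{m_1\times n})$ is a closed-loop equilibrium strategy if, for
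every initial pair $(t,\xi)$ and every $V\in L^\infty(0,T;\R^{m_1\times n})$, the gains
$\Theta^\e=\Theta+1_{[t,t+\e]}V$ satisfy
\[
\liminf_{\e\downarrow0}\ \e^{-1}\big\langle\big(P_1^{\Theta^\e}(t)-P_1^{\Theta}(t)\big)\xi,\xi\big\rangle\ge0
\quad\text{a.s.}
\]
\end{definition}

The ERE is the system \eqref{P2}--\eqref{P1} closed by the relation
\begin{equation}\label{Theta}
\Theta=-\bR^{-1}\big(B_1^\top P_1+D_1^\top P_1C\big),\qquad \bR:=R_1+D_1^\top P_1D_1 .
\end{equation}
Under \eqref{Theta}, equation \eqref{P1} is equivalent to
\begin{equation}\label{P1red}
-\dot P_1=(A-SP_2)^\top P_1+P_1(A-SP_2)+C^\top P_1C+Q_1-\Theta^\top\bR\Theta .
\end{equation}

\begin{proposition}[{\cite[Theorem 3.1]{LMW}}]\label{prop-char}
Under Assumption \ref{H}, $\Theta$ is a closed-loop equilibrium strategy if and only if
\eqref{Theta} holds almost everywhere with $P_1=P_1^\Theta$.
\end{proposition}

\begin{proof}
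We include a short argument for completeness. The functions $P_i^{\Theta^\e}-P_i^\Theta$ vanish on
$[t+\e,T]$ and are $O(\e)$ on $[t,t+\e]$. With $\Xi=\bR\Theta+B_1^\top P_1+D_1^\top P_1C$, equation
\eqref{P1} gives
\[
P_1^{\Theta^\e}(t)-P_1^\Theta(t)=\int_t^{t+\e}\big(V^\top\bR V+V^\top\Xi+\Xi^\top V\big)ds+O(\e^2).
\]
So $\Xi=0$ is sufficient. For necessity, take $V=-\bR^{-1}\Xi$ and let $t$ be a Lebesgue point of
$\Xi^\top\bR^{-1}\Xi$.
\end{proof}

\subsection{Preliminary results}

A \emph{modulus} is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with
$\omega(0)=0$ and $\omega(r)>0$ for $r>0$. In particular, $\omega(r)/r$ is nonincreasing.

\begin{definition}
A matrix function $f$ on $[0,T]$ belongs to $V^\omega$ if there are a constant $\cC$ and a
nondecreasing function $\Lambda:[0,T]\to\R$ such that
\[
|f(t)-f(s)|\le\cC\,\omega\big(\Lambda(t)-\Lambda(s)\big),\qquad0\le s\le t\le T .
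\]
It belongs to $C^\omega$ if one can take $\Lambda(t)=t$.
\end{definition}

For $\omega(r)=r$, the class $V^\omega$ consists of the functions of bounded variation. Under
Assumption \ref{H}, if $B_2$ and $R_2$ belong to $V^\omega$ or to $C^\omega$, then so does $\Sigma$.

\begin{lemma}\label{lem-cont}
Let Assumption \ref{H} hold. Either the ERE has a unique solution on $[0,T]$, or for some
$t_*\in[0,T)$ it has a unique solution on $(t_*,T]$ and $P_1$ is unbounded there. In both cases
$P_1,P_2\ge0$ and
\begin{equation}\label{P2bound}
|P_2(t)|\le\cC\Big(1+\max_{[t,T]}|P_1|\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
On a neighborhood of $\mathbb S^n_+\times\mathbb S^n_+$, the right-hand side of the ERE is locally
bounded and locally Lipschitz, uniformly in time. So there is a unique maximal solution. Along it
$\Theta$ is locally bounded, hence $P_i=P_i^\Theta\ge0$. It can therefore fail to reach $t=0$ only
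by becoming unbounded.

Let $p=1+\max_{[t,T]}|P_1|$. On $[t,T]$ we have $|\Theta|\le\cC p$, so $y=\Tr P_2$ satisfies
$-\dot y\le\cC p^2y+\cC-\nu y^2/n$. The right-hand side is negative when $y$ exceeds a fixed
multiple of $p^2$. This proves \eqref{P2bound}, and shows that $P_2$ is bounded whenever $P_1$ is.
\end{proof}

\begin{lemma}\label{lem-sum}
Let $\omega$ satisfy \eqref{O} and let $q>1$. For $k\ge1$, choose $h_k\in(0,1)$ with
$\omega(h_k)=q^{-k}\omega(1)$. Then $h_k/\omega(h_k)\le1/\omega(1)$ and
$\sum_kh_k/\omega(h_k)=\infty$.
\end{lemma}

\begin{proof}
The first claim follows from concavity. For the second, note that $h_k\downarrow0$ and
$\int_{h_{k+1}}^{h_k}dr/\omega(r)\le h_k/\omega(h_{k+1})=q\,h_k/\omega(h_k)$.
\end{proof}

\section{Global well-posedness and blow-up of the ERE}\label{sec-wp}

\subsection{Global well-posedness}

\begin{theorem}\label{th-exist}
Let Assumption \ref{H} hold, and let $\Sigma\in V^\omega$ for a modulus $\omega$ satisfying
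\eqref{O}. Then the ERE has a unique solution on $[0,T]$, and the leader has a unique closed-loop
equilibrium strategy.
\end{theorem}

\begin{remark}
Only the shape of $S$ is restricted. For example, $R_2$ may be multiplied by any measurable scalar
function that is bounded and bounded away from zero. When $n=1$ we have $\Sigma\equiv1$, which
explains why \cite{LMW} needs no regularity in that case.
\end{remark}

In the plane, the hypothesis on $\Sigma$ can be dropped if the diffusion is uncontrolled.

\begin{theorem}\label{th-plane}
Let Assumption \ref{H} hold with $n=2$ and $D_1=0$. Then the conclusions of Theorem \ref{th-exist}
hold with no condition on $\Sigma$.
\end{theorem}

\subsection{Blow-up below the Osgood threshold}

\begin{theorem}\label{th-blow}
Let $\omega$ be a modulus that violates \eqref{O}, and let $T>0$. Consider either of the following
cases:
\begin{itemize}
\item {\bf Case (i):} $n=m_2=3$, $m_1=2$ and $D_1=0$;
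\item {\bf Case (ii):} $n=m_1=m_2=2$.
\end{itemize}
There are $t_*\in[0,T)$ and a game of that type, satisfying Assumption \ref{H}, with
\[
A,B_1,C,D_1\in C^\infty([0,T]),\qquad B_2=I,\quad R_1=I,\quad Q_1=Q_2=0,\qquad R_2\in C^\omega,
\]
such that the ERE has a solution on $(t_*,T]$ and the smallest eigenvalue of $P_1(t)$ tends to
$\infty$ as $t\downarrow t_*$. This game has no closed-loop equilibrium strategy.
\end{theorem}

These examples extend to higher dimensions. One appends coordinates $dX_j=v_j\,ds$ with unit
control weight and no state cost, and extends $P_1,P_2$ by zero. Together with Theorem
\ref{th-exist}, this answers the first question.

\begin{corollary}\label{cor}
Fix $n\ge2$, $T>0$ and a modulus $\omega$. Every $n$-dimensional game satisfying Assumption \ref{H}
with $\Sigma\in C^\omega$ has a closed-loop equilibrium strategy if and only if $\omega$ satisfies
\eqref{O}. For $n\ge3$, the same equivalence holds within the class of games with $D_1=0$.
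\end{corollary}

\begin{remark}
The examples work as follows. The matrix $P_2$ has rank one, and its kernel is a hyperplane that
rotates with a large angular speed $N$. If the state leaves this hyperplane, the follower pushes it
back. The principal axes of $S$ rotate too, with an anisotropy of small size $\rho$, so his push is
slightly oblique and harms a leader who lags behind the rotation. She therefore turns the state
herself. From an initial state on the hyperplane, the follower never acts.

Each instant of her effort raises the stake for her earlier selves, and $P_1$ grows backward in
time at the rate $N\rho$. The modulus permits $\rho\asymp\omega(1/N)$. A fixed factor of growth then
takes a time of order $1/(N\omega(1/N))$. Along $N=2^k$ these times are summable exactly when
\eqref{O} fails.
\end{remark}

\begin{remark}
Theorem \ref{th-blow} also says something about smooth games. Mollifying $R_2$ gives $C^\infty$
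games, each with an equilibrium, whose weights $R_2$ are bounded in $C^\omega$. By continuous
dependence on $[t,T]$ for $t>t_*$, the numbers $\max_t|P_1(t)|$ tend to infinity along this
sequence. So for $a<1$ there is no a priori estimate for the ERE in which the regularity of $R_2$
enters only through its $C^{a}$ norm.
\end{remark}

\begin{remark}
The sharpness in Corollary \ref{cor} concerns the class $C^\omega$. An individual game with a
rougher weight may well have an equilibrium. As in \cite{LMW}, equilibria are linear, and we make
no claim about nonlinear ones. Our examples have smooth but time-dependent state equations, and we
do not know whether the threshold is the same when $A,B_1,C,D_1$ are constant.
\end{remark}

\section{Estimates independent of the follower's state weights}\label{sec-unif}

In this section all data except $(Q_2,G_2)$ are fixed. Suprema over $(Q_2,G_2)$ are taken over
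$L^\infty(0,T;\mathbb S^n_+)\times\mathbb S^n_+$. We call a game \emph{deterministic} if $C=D_1=0$.
We begin with a leader who is committed to a gain.

\begin{theorem}\label{th-fixed}
Let Assumption \ref{H} hold, and let $\Sigma\in C^\omega$ with $\omega$ satisfying \eqref{D}. Then
for every bounded gain $\Theta$,
\begin{equation}\label{unif-fixed}
\sup_{(Q_2,G_2)}\ \max_{t\in[0,T]}|P_1^\Theta(t)|<\infty .
\end{equation}
Conversely, if $\omega$ violates \eqref{D}, there is a deterministic game satisfying Assumption
\ref{H}, with $n=2$, $B_2=I$ and $R_2\in C^\omega$, in which \eqref{unif-fixed} fails for every
$\Theta$.
\end{theorem}

In equilibrium the gain itself depends on $(Q_2,G_2)$, and more regularity is needed.

\begin{theorem}\label{th-unif}
Let Assumption \ref{H} hold, and let $\Sigma\in C^\omega$ with $\omega$ satisfying both \eqref{O}
and \eqref{D}. Then the solution of the ERE satisfies
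\begin{equation}\label{unif-eq}
\sup_{(Q_2,G_2)}\ \max_{t\in[0,T]}|P_1(t)|<\infty .
\end{equation}
Conversely, if $\omega$ violates \eqref{O} or \eqref{D}, there is a deterministic game satisfying
Assumption \ref{H}, with $n=2$, $B_2=I$ and $R_2\in C^\omega$, in which the ERE is solvable for
every $(Q_2,G_2)$ but \eqref{unif-eq} fails.
\end{theorem}

\begin{remark}
Take $\omega(r)=r^a$ with $0<a<1$ in the converse part of Theorem \ref{th-unif}. By Theorem
\ref{th-fixed}, the commitment $u\equiv0$ costs at most $\cC|\xi|^2$ against every follower. The
unique equilibrium obeys no such bound. Hence, with the dynamics and the leader's weights fixed,
the equilibrium can be worse than inaction by an arbitrarily large factor.
\end{remark}

\begin{remark}
Condition \eqref{O} does not imply \eqref{D}. Take a continuous function that is alternately
constant and proportional to $r$ on intervals accumulating at $0$. Make these intervals so long, on
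the logarithmic scale, that each contributes at least $1$ to the integral in \eqref{D} or in
\eqref{O}, respectively. The least concave majorant is at most twice as large, and for it both
integrals diverge.
\end{remark}

Table \ref{tab} collects the results.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Exact conditions on $\omega$ under which Assumption \ref{H} and $\Sigma\in C^\omega$
guarantee each property}
\label{tab}
\smallskip
\begin{tabular}{|l|l|c|}
\hline
\textbf{Property} & \textbf{Class of games} & \textbf{Condition}\\
\hline
An equilibrium exists & $n=1$; or $n=2$, $D_1=0$ & none\\
\hline
An equilibrium exists & $n\ge2$; or $n\ge3$, $D_1=0$ & \eqref{O}\\
\hline
Uniform bound for a fixed gain & $n\ge2$ & \eqref{D}\\
\hline
Uniform bound in equilibrium & $n\ge2$ & \eqref{O} and \eqref{D}\\
\hline
\end{tabular}
\end{table}

\section{Proof of the main results}\label{sec-proof}

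All counterexamples are built on $(0,T]$ for arbitrarily small $T$, with the singularity at $s=0$.
In each of them $S(s)\to I$ as $s\downarrow0$, while $A,B_1,C,D_1$ vanish there to infinite order.
Extending these coefficients by constants to $s\le0$ and translating time gives any prescribed
horizon. We use the rotations
\[
U=U(\varphi)=\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix},
\qquad\dot UU^{-1}=\dot\varphi\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]

\subsection{Proof of Theorem \ref{th-exist}}

\begin{proof}
By Proposition \ref{prop-char} and Lemma \ref{lem-cont}, it suffices to rule out a solution on
$(t_*,T]$ with $P_1$ unbounded. Suppose there is one. Put $L=2/\mu$, and for integers $k\ge0$ with
$L^k>\Tr G_1$ let
\begin{equation}\label{tk}
t_k=\max\{t:\Tr P_1(t)=L^k\}.
\end{equation}
These times decrease strictly, and $\Tr P_1\le L^k$ on $[t_k,T]$. Let $\Lambda$ be a clock for
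$\Sigma\in V^\omega$. Fix a large $k$ and set
\[
K=L^k,\qquad I_k=[t_k,t_{k-1}],\qquad\Delta_k=\Lambda(t_{k-1})-\Lambda(t_k).
\]
Let $h=h_k$ be given by Lemma \ref{lem-sum} with $q=L^2$, so that $\omega(h)=\omega(1)K^{-2}$. The
constants below do not depend on $k$.

\smallskip
\textbf{Step 1.} We approximate $\Sigma$ on $I_k$ by a step function.

The sets $\{s\in I_k:jh\le\Lambda(s)-\Lambda(t_k)<(j+1)h\}$, for integers $0\le j\le\Delta_k/h$,
are intervals that partition $I_k$. On each one of positive length, let $M$ be the value of
$\Sigma$ at one of its points. If $j<j'$ are consecutive indices of such intervals, the jump of $M$
between them is at most $\cC\omega((j'-j+1)h)\le2\cC(j'-j)\omega(h)$. Hence, apart from finitely
many points,
\begin{equation}\label{step}
\mu I\le M\le I,\qquad|M-\Sigma|\le\cC K^{-2},\qquad
\sum|\text{jumps of }M|\le\cC\Delta_k\frac{\omega(h)}h .
\end{equation}

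\textbf{Step 2.} We estimate $E=\Tr(MP_1)$.

On $I_k$ we have $|P_1|\le K$, and $|P_2|\le\cC K^2$ by \eqref{P2bound}. Between jumps,
\eqref{P1red} gives
\begin{align*}
-\dot E&\le\cC K-2\Tr(MP_1SP_2)\\
&=\cC K-2(\Tr S)\big[\Tr(MP_1MP_2)+\Tr\big(MP_1(\Sigma-M)P_2\big)\big]\le\cC K,
\end{align*}
because $\Tr(MP_1MP_2)\ge0$. On the other hand,
$E(t_k+)-E(t_{k-1}-)\ge\mu K-K/L=\mu K/2$. Adding the jumps, which are controlled by \eqref{step},
and dividing by $K$, we obtain
\[
1\le\cC\Big(|I_k|+\Delta_k\frac{\omega(h_k)}{h_k}\Big)
\le\cC\big(|I_k|+\Delta_k\big)\frac{\omega(h_k)}{h_k}.
\]
Since $\sum_k(|I_k|+\Delta_k)\le T+\Lambda(T)-\Lambda(0)$, this contradicts Lemma \ref{lem-sum}.
\end{proof}

\subsection{Proof of Theorem \ref{th-plane}}

\begin{proof}
\textbf{Step 1.} We record three properties of the mixed discriminant
$d(Y,Z)=\Tr Y\Tr Z-\Tr(YZ)$. For $Y,Z\in\mathbb S^2_+$ and $\bA\in\R^{2\times2}$,
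\begin{gather}
0\le d(Y,Z)\le\Tr Y\Tr Z,\label{d1}\\
d(\bA^\top Y+Y\bA,Z)+d(Y,\bA^\top Z+Z\bA)=2(\Tr\bA)\,d(Y,Z),\label{d2}\\
\Tr(YSZ)\ge\tfrac\nu2\Tr Y\Tr Z-\cC\,d(Y,Z).\label{d3}
\end{gather}
By bilinearity we may take $Y=aa^\top$ and $Z=bb^\top$ with unit vectors $a,b$. Then
$d(Y,Z)=1-\langle a,b\rangle^2=\det(a,b)^2$, which gives \eqref{d1}. Differentiating
$\det(e^{\tau\bA^\top}a,e^{\tau\bA^\top}b)^2$ at $\tau=0$ gives \eqref{d2}. Finally, \eqref{d3}
follows from
\[
\langle a,b\rangle\langle a,Sb\rangle
\ge\nu\langle a,b\rangle^2-|S|\,|\langle a,b\rangle|\,|\det(a,b)|
\ge\frac\nu2\langle a,b\rangle^2-\frac{|S|^2}{2\nu}\det(a,b)^2 .
\]

\textbf{Step 2.} We bound $P_1$.

Put $S_1=B_1R_1^{-1}B_1^\top$, $S_2=S$ and $\bA=A-S_1P_1-S_2P_2$. Since $D_1=0$, the ERE reads
\[
-\dot P_i=\bA^\top P_i+P_i\bA+P_iS_iP_i+C^\top P_iC+Q_i,\qquad i=1,2 .
\]
Write $p_i=\Tr P_i$ and $d=d(P_1,P_2)$. We have $P_iS_iP_i\le\Tr(S_iP_i)P_i$. So
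\eqref{d1}--\eqref{d2} give, for some $\cC_0>0$,
\[
-\dot d\le-\big[\Tr(S_1P_1)+\Tr(S_2P_2)\big]d+\cC_0(p_1p_2+p_1+p_2)
\le-\nu p_2d+\cC_0(p_1p_2+p_1+p_2).
\]
From \eqref{P1red} and \eqref{d3} we get $-\dot p_1\le\cC(1+p_1+d)-\nu p_1p_2$. Hence
$E=p_1+\frac{\nu}{2\cC_0}d$ satisfies
\[
-\dot E\le\cC(1+E)+\frac\nu2\,p_2\,(1-E).
\]
Gr\"onwall's inequality for $\max\{E,1\}$ shows that $P_1$ is bounded. Lemma \ref{lem-cont} and
Proposition \ref{prop-char} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th-blow}}\label{sec-blow}

\begin{proof}
The first three steps are common to both cases.

\smallskip
\textbf{Step 1.} We construct the scalar functions from which the coefficients are made.

We use a parameter $\sigma$, and a prime denotes $d/d\sigma$. The function
$\log\omega(e^{-\sigma})$ is nonincreasing and $1$-Lipschitz. Let $\log\rho$ be its convolution
with a smooth probability density supported in $[-1,1]$. Then
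\begin{equation}\label{rho}
e^{-1}\omega(e^{-\sigma})\le\rho\le e\,\omega(e^{-\sigma}),\qquad-1\le(\log\rho)'\le0,
\end{equation}
and all higher derivatives of $\log\rho$ are bounded. Put
\[
N=e^\sigma,\qquad\gamma=N\rho,\qquad\chi=\gamma/10 .
\]
Since \eqref{O} fails, $\int_0^\infty d\sigma/\gamma\le e\int_0^1dr/\omega(r)<\infty$. Choose
$\sigma_j\ge0$ with $\sigma_{j+1}\ge\sigma_j+1$ and $\int_{\sigma_j}^\infty d\sigma/\gamma\le2^{-j}$.
Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$,
and put $g=1+\sum_{j\ge1}\psi(\cdot-\sigma_j)$. Then $g\ge1$, $g\to\infty$, each derivative of $g$
is bounded, and $\int_0^\infty g/\gamma<\infty$. Define
\[
s=\int_\sigma^\infty\frac g\gamma,\qquad
\kappa=\exp\Big(\frac1{10}\int_0^\sigma g\Big),\qquad
\varphi=-\int_0^\sigma\frac g\rho .
\]
We regard all these quantities as functions of the time $s\in(0,T]$, with $T$ small. The limit
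$s\downarrow0$ corresponds to $\sigma\to\infty$, and
\begin{equation}\label{dots}
\dot\sigma=-\gamma/g,\qquad\dot\kappa=-\chi\kappa,\qquad\dot\varphi=N .
\end{equation}
Because $g\to\infty$, the function $\kappa$ grows faster than every power of $N$. Finally, set
\begin{equation}\label{lambda}
\lambda=\frac N\rho+\gamma-\frac{\dot\rho}\rho
=\frac N\rho\Big[1+\rho^2\Big(1+\frac{(\log\rho)'}g\Big)\Big],\qquad
\beta=\kappa^{-5}\sqrt{N/\rho}.
\end{equation}
We take $T$ so small that $\sigma\ge0$ and $\rho\le1/4$. The square bracket lies in $[1,2]$ and has
a bounded $\sigma$-derivative. So $(\log\lambda)'$ is bounded and $\gamma\le\rho^2\lambda$. Hence,
as $s\downarrow0$,
\begin{equation}\label{asym}
\lambda\to\infty,\qquad\gamma+|\dot\lambda/\lambda|=o(\lambda),\qquad\beta^2\kappa^4\to0 .
\end{equation}

Let $\mathcal T$ be the algebra of smooth functions whose $\sigma$-derivative of each order
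$j\ge0$ is $O(N^{a_j})$ for some $a_j$. It contains $N^{\pm1}$, $\rho^{\pm1}$, $g^{\pm1}$,
$\lambda^{\pm1}$, $\kappa^{-1}$, $\cos\varphi$ and $\sin\varphi$. It is stable under $d/ds$, and
under real powers of elements that are bounded below by a positive constant. For $f\in\mathcal T$
we have $f/\kappa\to0$ and $\frac d{ds}(f/\kappa)=(\dot f+\chi f)/\kappa$. By induction,
\begin{equation}\label{flat}
\text{each element of }\kappa^{-1}\mathcal T\text{ is in }C^\infty([0,T])
\text{ and vanishes to infinite order at }0 .
\end{equation}
For matrices, membership in these classes is meant entrywise.

\smallskip
\textbf{Step 2.} We define the follower's weight and check its modulus.

Let $S^\circ(0)=I$ and, for $s>0$,
\[
S^\circ=U^\top\begin{pmatrix}1&-2\rho\\-2\rho&1\end{pmatrix}U .
\]
Then $|S^\circ-I|=2\rho\le1/2$ and $|\dot S^\circ|\le2|\dot\rho|+4N\rho\le6\gamma$. As functions of
time, $\rho$ and $1/N$ are nondecreasing, and $\frac d{ds}(1/N)=\rho/g\le1$.

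Let $0<s<t\le T$ and $r=1/N(t)$. If $t-s\ge r/2$, then \eqref{rho} gives
\[
|S^\circ(t)-S^\circ(s)|\le4\rho(t)\le4e\,\omega(r)\le8e\,\omega(t-s).
\]
If $t-s<r/2$, then $N\le2/r$ on $[s,t]$. There $\gamma\le2e\,\omega(r)/r\le2e\,\omega(t-s)/(t-s)$,
and so $|S^\circ(t)-S^\circ(s)|\le12e\,\omega(t-s)$. Thus $S^\circ\in C^\omega$.

We take $S=\diag(S^\circ,1)$ in Case (i) and $S=S^\circ$ in Case (ii). In both cases $B_2=I$,
$R_2=S^{-1}\in C^\omega$, $R_1=I$ and $Q_1=Q_2=0$.

\smallskip
\textbf{Step 3.} We pass to moving coordinates $y=\Gamma(s)x$.

For $\Gamma$ smooth and invertible on $(0,T]$, direct substitution shows that the ERE keeps its
form under
\begin{equation}\label{gauge}
\begin{gathered}
\wt A=(\dot\Gamma+\Gamma A)\Gamma^{-1},\quad\wt B_1=\Gamma B_1,\quad
\wt C=\Gamma C\Gamma^{-1},\quad\wt D_1=\Gamma D_1,\quad\wt S=\Gamma S\Gamma^\top,\\
P_i=\Gamma^\top\wt P_i\Gamma,\qquad Q_i=\Gamma^\top\wt Q_i\Gamma,\qquad\Theta=\wt\Theta\Gamma .
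\end{gathered}
\end{equation}
We shall exhibit a diagonal solution $(\wt P_1,\wt P_2)$ of the transformed system and set
$G_i=P_i(T)$. In the plane we use
$\Gamma^\circ=\left(\begin{smallmatrix}1&0\\\rho&1\end{smallmatrix}\right)U$. By \eqref{dots} and
\eqref{lambda},
\begin{equation}\label{frame}
\dot\Gamma^\circ(\Gamma^\circ)^{-1}=\begin{pmatrix}-\gamma&N\\-\lambda\rho&\gamma\end{pmatrix},
\qquad\Gamma^\circ S^\circ(\Gamma^\circ)^\top e_1=\begin{pmatrix}1\\-\rho\end{pmatrix}.
\end{equation}
In both cases we shall have $\wt S_{11}=1$ and
\[
\wt P_2=\lambda\,e_1e_1^\top .
\]
If the first rows of $\wt A+\wt B_1\wt\Theta$ and $\wt C+\wt D_1\wt\Theta$ are $a_0e_1^\top$ and
$c_0e_1^\top$, then the follower's equation \eqref{P2} reduces to the scalar identity
\begin{equation}\label{foll}
-\dot\lambda/\lambda=2a_0+c_0^2-\lambda .
\end{equation}

\textbf{Step 4.} We treat Case (i).

Define $\Gamma$ by $(y_1,y_2)^\top=\Gamma^\circ(x_1,x_2)^\top$ and $y_3=x_3/\kappa-y_1$. By
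\eqref{frame}, $\wt Se_1=(1,-\rho,-1)^\top$, and the third row of $\dot\Gamma\Gamma^{-1}$ is
$(\chi+\gamma,-N,\chi)$. Put
\[
\alpha=\lambda+\gamma+\chi,\qquad
\theta=\frac\lambda2+\chi+\frac{\dot\lambda}{2\lambda},\qquad
\wt A=\dot\Gamma\Gamma^{-1}+\alpha\,(e_1-e_3)(e_1+e_3)^\top .
\]
Then
\[
\wt A=\begin{pmatrix}\lambda+\chi&N&\alpha\\-\lambda\rho&\gamma&0\\-\lambda&-N&-\lambda-\gamma\end{pmatrix},
\qquad
\bA:=\wt A-\wt S\wt P_2=\begin{pmatrix}\chi&N&\alpha\\0&\gamma&0\\0&-N&-\lambda-\gamma\end{pmatrix}.
\]
By \eqref{asym}, we may assume $\theta-\beta^2\kappa^4\ge1$ on $(0,T]$. Set
\[
b_1=\kappa^{-2}\sqrt{\theta-\beta^2\kappa^4},\qquad
b_3=\frac{\beta^2+\alpha\kappa^{-8}}{b_1},\qquad
\zeta=\kappa^8(\beta^2+b_3^2),
\]
\[
c_1=\kappa^{-2}\sqrt{\theta+2\chi},\qquad
c_3=\kappa^{-1}\sqrt{2\lambda+2\gamma+8\chi+\zeta},
\]
and take $\wt D_1=0$ and
\[
\wt B_1=\begin{pmatrix}\beta&b_1\\\beta\rho&0\\-\beta&b_3\end{pmatrix},\qquad
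\wt C=\begin{pmatrix}0&0&0\\0&0&c_3\\c_1&0&0\end{pmatrix},\qquad
\wt P_1=\diag(\kappa^4,\kappa^{10},\kappa^8).
\]
Here $\bR=I$ and $\wt\Theta=-\wt B_1^\top\wt P_1$. Using $\beta^2\rho=N\kappa^{-10}$, we find
\[
\wt B_1\wt B_1^\top=\begin{pmatrix}
\theta\kappa^{-4}&N\kappa^{-10}&\alpha\kappa^{-8}\\
N\kappa^{-10}&\gamma\kappa^{-10}&-N\kappa^{-10}\\
\alpha\kappa^{-8}&-N\kappa^{-10}&\zeta\kappa^{-8}\end{pmatrix},\qquad
\wt\Theta^\top\wt\Theta=\begin{pmatrix}
\theta\kappa^4&N\kappa^4&\alpha\kappa^4\\
N\kappa^4&\gamma\kappa^{10}&-N\kappa^8\\
\alpha\kappa^4&-N\kappa^8&\zeta\kappa^8\end{pmatrix}.
\]
The first row of $\wt A+\wt B_1\wt\Theta$ is therefore $(\lambda+\chi-\theta,0,0)$, and that of
$\wt C$ is zero. So \eqref{foll} holds by the definition of $\theta$. For the leader,
\begin{align*}
\bA^\top\wt P_1+\wt P_1\bA-\wt\Theta^\top\wt\Theta
&=\diag\big((2\chi-\theta)\kappa^4,\ \gamma\kappa^{10},\ -(2\lambda+2\gamma+\zeta)\kappa^8\big),\\
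\wt C^\top\wt P_1\wt C
&=\diag\big((\theta+2\chi)\kappa^4,\ 0,\ (2\lambda+2\gamma+8\chi+\zeta)\kappa^8\big).
\end{align*}
The sum is $\diag(4\chi\kappa^4,10\chi\kappa^{10},8\chi\kappa^8)=-\frac d{ds}\wt P_1$. This is
\eqref{P1red}, so $(P_1,P_2)$ solves the ERE on $(0,T]$.

It remains to check that the original coefficients are smooth. We have $\Gamma\in\mathcal T$. Since
$x_3=\kappa(y_1+y_3)$, we have $\Gamma^{-1}\in\kappa\mathcal T$ and $|\Gamma^{-1}|\le\cC\kappa$,
while $\Gamma^{-1}e_2$ and $\Gamma^{-1}(e_1-e_3)$ belong to $\mathcal T$. Moreover,
\[
\beta\in\kappa^{-5}\mathcal T,\qquad b_3\in\kappa^{-6}\mathcal T,\qquad
b_1,\zeta,c_1\in\kappa^{-2}\mathcal T,\qquad c_3\in\kappa^{-1}\mathcal T .
\]
Consequently the three matrices
\[
A=\frac\alpha\kappa\,\Gamma^{-1}(e_1-e_3)e_3^\top,\qquad B_1=\Gamma^{-1}\wt B_1,\qquad
C=c_1\Gamma^{-1}e_3e_1^\top\Gamma+c_3\Gamma^{-1}e_2e_3^\top\Gamma
\]
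belong to $\kappa^{-1}\mathcal T$, and \eqref{flat} applies. Finally,
$P_1\ge\kappa^4|\Gamma^{-1}|^{-2}I\ge\cC^{-1}\kappa^2I$, and $\kappa\to\infty$ as $s\downarrow0$.

\smallskip
\textbf{Step 5.} We treat Case (ii).

Take $\Gamma=\Gamma^\circ$ and $A=0$. Then $\wt A$ is the first matrix in \eqref{frame}, and
\begin{equation}\label{A2}
\bA:=\wt A-\wt S\wt P_2=\begin{pmatrix}-\lambda-\gamma&N\\0&\gamma\end{pmatrix}.
\end{equation}
With positive functions $b,c$ to be chosen, let $\wt P_1=\diag(\kappa^4,\kappa^{10})$ and
\[
\wt B_1=\begin{pmatrix}\beta&0\\\beta\rho&0\end{pmatrix},\qquad
\wt D_1=\begin{pmatrix}0&\sqrt3\,\kappa^{-2}\\0&\sqrt b\,\kappa^{-5}\end{pmatrix},\qquad
\wt C=\begin{pmatrix}0&0\\\sqrt c\,\kappa^{-3}&0\end{pmatrix}.
\]
Then $\bR=\diag(1,4+b)$, and \eqref{Theta} gives
\[
\wt\Theta=-\begin{pmatrix}\beta\kappa^4&\beta\rho\kappa^{10}\\[2pt]
\frac{\sqrt{bc}}{4+b}\kappa^2&0\end{pmatrix},\qquad
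\wt\Theta^\top\bR\wt\Theta=\begin{pmatrix}\beta^2\kappa^8+\frac{bc}{4+b}\kappa^4&N\kappa^4\\[2pt]
N\kappa^4&\gamma\kappa^{10}\end{pmatrix}.
\]
Since $\wt C^\top\wt P_1\wt C=c\kappa^4e_1e_1^\top$, the right-hand side of \eqref{P1red} equals
\[
\diag\Big(\Big[\frac{4c}{4+b}-2\lambda-2\gamma-\beta^2\kappa^4\Big]\kappa^4,\ \gamma\kappa^{10}\Big).
\]
The first rows in Step 3 have the required form, with $a_0=-\gamma-\beta^2\kappa^4$ and
$c_0=-\sqrt{3bc}/(4+b)$. So \eqref{P1red} and \eqref{foll} hold if and only if
\[
\frac{4c}{4+b}=q_1:=2\lambda+2\gamma+4\chi+\beta^2\kappa^4,\qquad
\frac{3bc}{(4+b)^2}=q_2:=\lambda+2\gamma+2\beta^2\kappa^4-\frac{\dot\lambda}\lambda .
\]
These equations are solved by
\[
b=\frac{16q_2}{3q_1-4q_2},\qquad c=\frac{(4+b)q_1}4 .
\]
By \eqref{asym}, $q_1\sim2\lambda$ and $q_2\sim\lambda$, so $3q_1-4q_2\sim2\lambda$, $b\to8$ and
$c\to\infty$. For small $T$, the functions $b,c$ are therefore positive and
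$\sqrt b,\sqrt c\in\mathcal T$. The matrices $\Gamma^{\pm1}$ are bounded and belong to
$\mathcal T$. Hence $B_1,C,D_1\in\kappa^{-1}\mathcal T$ and $P_1\ge\cC^{-1}\kappa^4I$.

\smallskip
In either case, an equilibrium strategy would give a solution of the ERE on $[0,T]$, by Proposition
\ref{prop-char}. By uniqueness it would coincide on $(0,T]$ with the unbounded solution just
constructed, which is impossible.
\end{proof}

\subsection{Proof of Theorem \ref{th-fixed}}

The following lemma replaces the bound \eqref{P2bound}, whose constant depends on $(Q_2,G_2)$.

\begin{lemma}\label{lem-key}
Let Assumption \ref{H} hold, and let $(P_1,P_2)$ solve \eqref{P2}--\eqref{P1} for a bounded gain
$\Theta$. Define $Z$ by $-\dot P_1=Z-P_2SP_1-P_1SP_2$. On a subinterval of $[0,T]$, let $M\ge I$ be
a constant symmetric matrix, and let $\ell$ be a Lipschitz function, positive in the interior, with
$\dot\ell\le\nu$. Put
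\[
H=M+\ell P_2,\qquad E=\Tr(P_1H^{-1}).
\]
Then almost everywhere
\begin{equation}\label{key}
-\dot E\le\Tr(ZH^{-1})+\cC|P_1|\Big[\frac{|M-\Sigma^{-1}|^2}{\ell}
+\ell\Tr\big(A_\Theta^\top A_\Theta H^{-1}\big)\Big],
\end{equation}
where $\cC$ depends only on $n$, $\nu$ and $\sup|S|$.
\end{lemma}

\begin{proof}
Let $Y=H^{-1}P_1H^{-1}$. Since $H\ge I$, we have $0\le Y\le|P_1|H^{-1}\le|P_1|I$. Differentiation
gives
\[
-\dot E=\Tr(ZH^{-1})+\Tr\big[Y(\dot H-P_2SH-HSP_2)\big].
\]
By \eqref{P2}, $\dot P_2\le P_2SP_2-A_\Theta^\top P_2-P_2A_\Theta$. Put
$J=S(M-\Sigma^{-1})+\ell A_\Theta$ and note that $S\Sigma^{-1}=(\Tr S)I$. Then
\[
\dot H-P_2SH-HSP_2\le(\nu-2\Tr S)P_2-\ell P_2SP_2-P_2J-J^\top P_2\le\ell^{-1}J^\top S^{-1}J,
\]
where we dropped the nonpositive first term and completed the square. The last matrix is at most
$\cC\big(\ell^{-1}|M-\Sigma^{-1}|^2I+\ell A_\Theta^\top A_\Theta\big)$. The bounds on $Y$ now give
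\eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-fixed}]
\textbf{Step 1.} We prove \eqref{unif-fixed}. The constants do not depend on $(Q_2,G_2)$.

Let $f=1+\Tr P_1^\Theta$. Since $\Theta$ is fixed, $A_\Theta$ is bounded and $|Z|\le\cC f$. Apply
Lemma \ref{lem-key} on $[t,T]$ with $M=\Sigma(t)^{-1}$ and $\ell(s)=\nu(s-t)$. Then
$E(t)\ge\mu\Tr P_1^\Theta(t)$ and $E(T)\le\Tr G_1$, so
\[
f(t)\le\cC+\int_t^T\eta(s-t)f(s)\,ds,\qquad\eta(r)=\cC\Big(1+\frac{\omega(r)^2}r\Big).
\]
By \eqref{D}, there is $a>0$ with $\int_0^T\eta(r)e^{-ar}dr\le1/2$. Multiplying by $e^{at}$ and
taking the maximum over $t$ gives $\max_te^{at}f(t)\le2\cC e^{aT}$.

\smallskip
\textbf{Step 2.} We prove the converse.

Suppose that \eqref{D} fails. Take $T<1$ with $\omega(T)\le1/2$. Let $A,B_1,C,D_1,Q_1$ vanish, and
let $B_2$, $R_1$ and $G_1$ be identity matrices. Write $\omega=\omega(s)$, a locally Lipschitz
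function on $(0,T]$. Define $z$, and choose $r>0$ and $\varphi$, by
\[
z(s)=\frac s8\int_s^1\frac{\omega(\tau)^2}{\tau^2}\,d\tau,\qquad
\frac{s\dot r}r=\frac{\omega^2}4-z,\qquad s\dot\varphi=\omega\Big(\frac14-z\Big).
\]
Then $0<z\le\omega(1)^2/8$ and $z-s\dot z=\omega^2/8$. Put
\[
S=R_2^{-1}=U^\top\begin{pmatrix}1&\omega\\\omega&1\end{pmatrix}U,\qquad
x=rU^\top e_1,\qquad p=\frac rs\,U^\top\begin{pmatrix}z\\-\omega/4\end{pmatrix}.
\]
We have $|S-I|=\omega(s)$ and $|\dot S|\le\cC\omega(s)/s$. For $s<t$, use the first bound when
$t-s\ge s$ and the second when $t-s<s$. This gives $S\in C^\omega$.

The equations for $r$ and $\varphi$ say exactly that $\dot x=-Sp$. Also
$\langle p,x\rangle=r^2z/s>0$, and
\[
-\langle\dot p,x\rangle=-\frac d{ds}\Big(\frac{r^2z}s\Big)-\langle Sp,p\rangle
=\frac{r^2}{s^2}\Big(z-s\dot z+z^2-\frac{\omega^2}{16}\Big)\ge\frac{r^2\omega^2}{16s^2}.
\]
So for each $t\in(0,T)$ the weights
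\[
Q_2=1_{[t,T]}\frac{\dot p\,\dot p^\top}{-\langle\dot p,x\rangle},\qquad
G_2=\frac{p(T)p(T)^\top}{\langle p(T),x(T)\rangle}
\]
are bounded and nonnegative. They satisfy $\dot p=-Q_2x$ on $[t,T]$ and $p(T)=G_2x(T)$. By
\eqref{P2}, the function $w=p-P_2x$ solves $\dot w=P_2Sw$ with $w(T)=0$. Thus $p=P_2x$, and $x$ is
the follower's optimal trajectory from $(t,x(t))$. Since $G_1=I$, it follows that
$|P_1^\Theta(t)|\ge r(T)^2/r(t)^2$ for every $\Theta$. Finally, $\dot r/r=\omega^2/(8s)-\dot z$, so
\[
\log\frac{r(T)}{r(t)}\ge\frac18\int_t^T\frac{\omega(s)^2}s\,ds-z(T)\to\infty
\qquad\text{as }t\downarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th-unif}}

\begin{proof}
\textbf{Step 1.} We prove \eqref{unif-eq}.

The ERE is solvable by Theorem \ref{th-exist}. Let $L=2/\mu$, and consider any integer $k\ge1$ with
\begin{equation}\label{range}
\Tr G_1<L^{k-1},\qquad L^k\le\max_{[0,T]}\Tr P_1 .
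\end{equation}
Define $t_k$ by \eqref{tk}, and put $K=L^k$ and $I_k=[t_k,t_{k-1}]$. Let $h=h_k$ be given by Lemma
\ref{lem-sum} with $q=\sqrt L$, so that $K\omega(h)^2=\omega(1)^2$. The constants below depend
neither on $k$ nor on $(Q_2,G_2)$. For $s\in I_k$, write $r=s-t_k$ and set
\[
\ell(s)=\min\{\nu r,\e/K\},\qquad M(s)=\Sigma\big(t_k+h\lfloor r/h\rfloor\big)^{-1},
\]
with $\e\in(0,1)$ to be fixed. We apply Lemma \ref{lem-key} between the jumps of $M$.

On $I_k$, equation \eqref{P1red} gives $Z\le\cC KI-\delta\,\Theta^\top\Theta$. Moreover
$A_\Theta^\top A_\Theta\le\cC(I+\Theta^\top\Theta)$ and $|P_1|\ell\le\e$. So the coefficient of
$\Tr(\Theta^\top\Theta H^{-1})$ in \eqref{key} is at most $\cC\e-\delta$. We fix $\e$ to make it
nonpositive. Since $|M-\Sigma^{-1}|\le\cC\omega(\min\{r,h\})$, what remains is
\[
-\dot E\le\cC K\Big(1+\frac{\omega(r)^2}{\nu r}+\frac{K\omega(h)^2}\e\Big)
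\le\cC K\Big(1+\frac{\omega(r)^2}r\Big).
\]
There are at most $|I_k|/h$ jumps. As $H\ge I$, each changes $E$ by at most $\cC K\omega(h)$. At
the endpoints, $E(t_k)\ge\mu K$ because $\ell(t_k)=0$, and $E(t_{k-1})\le K/L=\mu K/2$. Therefore
\[
1\le\cC_1\int_0^{|I_k|}\frac{\omega(r)^2}r\,dr+\cC_1|I_k|\frac{\omega(h_k)}{h_k}.
\]
By \eqref{D}, there is a fixed $\tau>0$ such that the first term is at most $1/2$ when
$|I_k|\le\tau$. Hence
\[
|I_k|\ge\min\Big\{\tau,\frac{h_k}{2\cC_1\omega(h_k)}\Big\}\ge\frac{h_k}{\cC\,\omega(h_k)} .
\]
The intervals $I_k$ do not overlap, so the sum of $h_k/\omega(h_k)$ over the range \eqref{range} is
at most $\cC T$. By Lemma \ref{lem-sum}, the integers in this range are bounded independently of
$(Q_2,G_2)$. This proves \eqref{unif-eq}.

\smallskip
\textbf{Step 2.} We prove the converse.

Both games below are deterministic and planar, so the ERE is solvable for every $(Q_2,G_2)$ by
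Theorem \ref{th-plane}. If \eqref{D} fails, use the game from Theorem \ref{th-fixed}, in which the
equilibrium gain is always zero.

If \eqref{O} fails, use the functions of Subsection \ref{sec-blow}, with $B_2=I$, $S=S^\circ$ and
$\Gamma=\Gamma^\circ$. Let $m_1=1$ and $R_1=1$, let $A,C,D_1,Q_1$ vanish, and put
\[
\wt B_1=\beta\begin{pmatrix}1\\\rho\end{pmatrix},\quad
\wt P_1=\kappa^{10}e_2e_2^\top,\quad\wt P_2=\lambda e_1e_1^\top,\quad
\wt Q_2=(\lambda^2+2\gamma\lambda-\dot\lambda)\,e_1e_1^\top .
\]
Then $B_1$ is smooth by \eqref{flat}, and $\wt Q_2\ge0$ for small $T$ by \eqref{asym}. We have
$\wt\Theta=-\beta\rho\kappa^{10}e_2^\top$. With $\bA$ as in \eqref{A2},
\[
\bA^\top\wt P_1+\wt P_1\bA-\wt\Theta^\top\wt\Theta=\gamma\kappa^{10}e_2e_2^\top=-\tfrac d{ds}\wt P_1,
\]
which is \eqref{P1red}. The first row of $\wt A+\wt B_1\wt\Theta$ is $(-\gamma,0)$, so \eqref{P2}
holds by the choice of $\wt Q_2$. Set $G_i=P_i(T)$. For $t\in(0,T)$, the weight
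$Q_2=1_{[t,T]}\Gamma^\top\wt Q_2\Gamma$ is bounded, and the corresponding solution of the ERE agrees
on $[t,T]$ with the one just given. Hence $|P_1(t)|\ge\kappa(t)^{10}$, which tends to infinity as
$t\downarrow0$.
\end{proof}

\end{document}
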